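# Adaptive Stochastic Network Optimization with Non-Convex Costs: The Worst-Case Adaptation Time Is 1/ε⁴ up to Logarithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how quickly a stochastic network can adapt to an unannounced change of statistics when its cost is a non-convex function of time averages. We assume bounded attributes, convex constraints, a Lipschitz cost, and exogenous random events. Consider any window of at least $\tilde O(1/\epsilon^4)$ slots on which the events are i.i.d. and the problem is feasible. We give an algorithm whose average over every such window has expected constraint violation and expected optimality gap at most $\epsilon$, whatever happened earlier. Optimality is global if static non-convex problems can be solved globally. If the cost has a Lipschitz gradient, local (first order) optimality requires only convex programming. No algorithm can improve the exponent 4. For global optimality we prove this, on a suitable network, for every continuously differentiable cost that is not quasi-convex. For local optimality we prove it for a particular cost with a Lipschitz gradient. We also give a quadratic example in which exponential averaging, with any decay parameter, has a worst-case local optimality gap bounded away from zero.**

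*Index Terms*— **Opportunistic scheduling, Lyapunov optimization, adaptation time, non-convex optimization, converse bounds**

## I. Introduction

Consider the slotted network model of Neely [1]. On slot $t\in\{0,1,2,\ldots\}$ a controller sees a random event $\omega(t)$ and picks an action $\alpha(t)\in\mathcal A_{\omega(t)}$. These determine attribute vectors $x(t)$ and $y(t)$, as well as the arrivals $a_k(t)$ and service $b_k(t)$ of queues with dynamics

$$Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+a_k(t).$$

The aim is to minimize $\bar y_0+f(\bar x)$ subject to $\bar y_l+g_l(\bar x)\le0$, $\bar x\in\mathcal X$, and $\bar a_k\le\bar b_k$, where bars denote time averages. The functions $g_l$ and the set $\mathcal X$ are convex, but $f$ need not be. The standard example is a sum of sigmoidal throughput utilities [2].

Collect the attributes in one vector $z(t)=(y(t),x(t),a(t)-b(t))\in\mathbb R^d$. The problem then reads

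$$\text{Minimize: } F(\bar z)\qquad\text{Subject to: }\bar z\in\mathcal C, \tag{1}$$

where $F(z)=y_0+f(x)$ and $\mathcal C$ is convex.

For convex costs, a principal virtue of the drift-plus-penalty method [3] is that it adapts. If the distribution of $\omega(t)$ changes at an unknown time, performance measured from that time is $\epsilon$-optimal after $O(1/\epsilon^2)$ slots. This duration is called the *adaptation time* in [4]. The same order was recently obtained for renewal systems with concave utilities [5].

We know of no such guarantee for non-convex costs. The algorithm of [1] follows the gradient at the running average since slot 0, and reaches a local optimum provided that this average converges. That paper identifies the lack of adaptation as a main limitation. Its footnote 3 asks whether an exponentially weighted average, as in [6], would converge properly. Wei and Neely [7] obtain an approximate local optimum in $O(1/\epsilon^3)$ slots, or $O(1/\epsilon^2)$ under a Slater condition, with no convergence assumption. Their distribution is fixed, however, and their guarantee concerns a randomly selected internal iterate rather than the achieved time average.

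Under the assumptions of Section II-A, we prove the following.

- An adaptation time of $O(d^3\ln^3(d/\epsilon)/\epsilon^4)$ is achievable, for both global and local optimality (Theorem 1). No convergence assumption or Slater condition is needed.
- For every continuously differentiable cost that is not quasi-convex, there is a network with two event values on which global optimality requires adaptation time $\Omega(\epsilon^{-4}/\ln(1/\epsilon))$ (Theorem 3).
- There is a network and a cost with a Lipschitz gradient for which local optimality requires $\Omega(\epsilon^{-4}/\ln^5(1/\epsilon))$ (Theorem 4).
- The question about exponential averaging has a negative answer. On a quadratic example, every algorithm that forgets its distant past has a constant worst-case local optimality gap (Theorem 5).

The difficulty is that the average of two good operating points can be bad, so one change of operating point can ruin a window. Windows of $T$ slots cannot detect changes in a probability smaller than about $1/\sqrt T$. A change of order $\epsilon$ can therefore be spread imperceptibly over $\epsilon\sqrt T$ windows. If it forces a switch, some window is ruined with probability about $1/(\epsilon\sqrt T)$. This is below $\epsilon$ only when $T$ is of order $1/\epsilon^4$.

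The closest phenomenon we know is in replicable learning. Impagliazzo, Lei, Pitassi and Sorrell [8] show that testing a coin to tolerance $\tau$, so that two runs with a common seed agree with probability $1-\rho$, takes $\Theta(\tau^{-2}\rho^{-2})$ samples. We borrow their use of shared random thresholds, in a form related to correlated sampling [9] and to the exponential perturbations of [10]. Our estimator is a variant of Lepski's method [11], and a related technique is used for drifting distributions in [12]. Confining the non-convexity to static problems and then tracking their solution is the idea of [1, Section IV].

Section II gives the model and the algorithm, and Section III analyzes it. Section IV proves the converse bounds. Section V treats algorithms that forget.

## II. Solving the Problem

### A. Model Assumptions

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $d_H$ denote Hausdorff distance. Let $\mathcal Z(\omega)$ be the set of vectors $z$ that the actions in $\mathcal A_\omega$ can produce. We assume:

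- Each $\mathcal Z(\omega)$ is a non-empty compact subset of $\mathcal B$. The set $\mathcal C\subseteq\mathcal B$ is non-empty, compact and convex.
- $F$ is 1-Lipschitz on $\mathcal B$. Whenever local optimality is discussed, $\nabla F$ exists and is also 1-Lipschitz.
- An algorithm chooses $z(t)\in\mathcal Z(\omega(t))$ as a function of $\omega(0),\ldots,\omega(t)$ and a random seed. The event sequence is independent of the seed. The algorithm does not know the distribution of the events.

All maximizers and solver outputs are taken to be measurable. The unit bounds can be arranged by scaling. We leave the examples of Sections IV and V unscaled, which affects only constants.

Define $\sigma(\theta,\omega)=\max_{z\in\mathcal Z(\omega)}\langle\theta,z\rangle$. For an event distribution $\pi$, let $\Gamma_\pi$ be the closure of the set of one-slot expectations of $z(t)$ under policies that are randomized functions of $\omega(t)$ alone. This set is compact and convex, and its support function is $\mathbb E_\pi\{\sigma(\theta,\omega)\}$.

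Call $\pi$ *feasible* if $\mathcal Y_\pi=\Gamma_\pi\cap\mathcal C$ is non-empty. As in [1, Theorem 1], the benchmark for (1) is optimization of $F$ over $\mathcal Y_\pi$.

### B. Error and Adaptation Time

We treat two criteria at once by defining

$$D(z,w)=F(z)-F(w)\ \ \text{(global)},\qquad D(z,w)=\langle\nabla F(z),z-w\rangle\ \ \text{(local)}.$$

The local criterion is the first order notion used in [1] and [7]. In both cases $D$ is 3-Lipschitz in $z$ and 1-Lipschitz in $w$ on $\mathcal B$. The *error* of $z\in\mathcal B$ is

$$\mathrm{err}_\pi(z)=\max\Big[\mathrm{dist}(z,\mathcal C),\ \max_{w\in\mathcal Y_\pi}D(z,w)\Big].$$

It is 3-Lipschitz and takes values in $[0,2]$. For a window $\{t_0,\ldots,t_0+T-1\}$, let $z_{av}$ be the sample path average of $z(t)$ over the window. Averages of other processes are written in the same way.

*Definition 1:* An algorithm has *$\epsilon$-adaptation time* $T_\epsilon$ if $\mathbb E\{\mathrm{err}_\pi(z_{av})\}\le\epsilon$ for all $t_0\ge0$, all $T\ge T_\epsilon$, and all feasible $\pi$. Here the events in the window are i.i.d. with distribution $\pi$ and independent of the earlier events, which are arbitrary.

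The definition in [4] puts the expectation inside the utility. For convex costs and the global criterion, ours is stronger by Jensen's inequality. For non-convex costs, Theorem 5(a) shows that no algorithm can guarantee local optimality of the expected average at any fixed time.

### C. Scores

Fix $\epsilon\in(0,1/2]$ and let $\eta=\epsilon/14$. Without a Slater condition, the optimal cost can jump under a small change of $\Gamma_\pi$. We therefore use a measure of quality that is always Lipschitz. For $z\in\mathcal C$ and a non-empty compact convex set $\Gamma$, define the *score*

$$S(z,\Gamma)=\max\Big[\mathrm{dist}(z,\Gamma)-\epsilon,\ \max_{w\in\mathcal C}\min\big[D(z,w),\ \epsilon-\mathrm{dist}(w,\Gamma)\big]\Big].\tag{2}$$

Let $\mathcal C(\Gamma)=\{w\in\mathcal C:\mathrm{dist}(w,\Gamma)\le\epsilon\}$. When this set is non-empty, a *static solver* returns some $z\in\mathcal C(\Gamma)$ with $D(z,w)\le\eta$ for all $w\in\mathcal C(\Gamma)$. A minimizer of $F$ over this compact convex set qualifies under either criterion.

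*Lemma 1:*

(a) $|S(z,\Gamma)-S(z',\Gamma')|\le3\|z-z'\|+d_H(\Gamma,\Gamma')$.

(b) If $\pi$ is feasible and $S(z,\Gamma_\pi)<\epsilon$, then $\mathrm{err}_\pi(z)\le\epsilon$ and $\mathrm{dist}(z,\Gamma_\pi)\le2\epsilon$.

(c) The output $z$ of a static solver on $\Gamma$ satisfies $S(z,\Gamma)\le\eta$.

*Proof:* Each expression inside (2) obeys the bound in (a), and maxima and minima preserve it.

For (b), the distance bound is immediate. Taking $w\in\mathcal Y_\pi$ in (2) gives $\min[D(z,w),\epsilon]<\epsilon$, so $D(z,w)<\epsilon$.

For (c), the first term of (2) is at most 0. The inner minimum is at most $\eta$ for $w\in\mathcal C(\Gamma)$ and is negative for all other $w$. □

### D. The Algorithm

Let $N$ be the smallest power of 2 that is at least $(d/\eta)^6$, and let $\mathcal N=\{1,2,4,\ldots,N\}$. Define

$$V=\frac1\epsilon,\quad I=\Big(\frac3\eta\Big)^d,\quad\lambda=\frac{\ln(I/\epsilon)}{2\eta},\quad\ell=(d+2)\ln(3N),\quad r_n=3\sqrt{\ell/n}.$$

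On slot $t$, call $n\in\mathcal N$ *available* if $n\le t$. For each available $n$, define the empirical region as the Minkowski average

$$\hat\Gamma_n(t)=\frac1n\sum_{\tau=t-n}^{t-1}\mathrm{Conv}\big(\mathcal Z(\omega(\tau))\big).$$

The algorithm keeps a virtual queue $H(t)\in\mathbb R^d$, with $H(0)=0$. It also keeps an ordered list of candidates $z_1,z_2,\ldots\in\mathcal C$, initially empty. Its seed consists of independent exponential variables $\xi_1,\xi_2,\ldots$ of rate $\lambda$. The seed is never redrawn, and candidates are never removed.

Slot $t$ consists of these steps.

- *(Candidates)* Go through the available $n$. If $\mathcal C(\hat\Gamma_n(t))$ is non-empty and no candidate has $S(z_i,\hat\Gamma_n(t))\le4\eta$, append the output of the static solver on $\hat\Gamma_n(t)$.
- *(Estimates)* For each candidate $z_i$, start from the number 0. Project it successively onto the intervals $[S(z_i,\hat\Gamma_n(t))-r_n,\ S(z_i,\hat\Gamma_n(t))+r_n]$, taking the available $n$ from largest to smallest. Call the result $\hat S_i(t)$.
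- *(Auxiliary Variable)* Let $\gamma(t)$ be the first candidate that satisfies
$$\hat S_i(t)\le9\eta+\min[\xi_i,2\eta].\tag{3}$$
If there is none, let $\gamma(t)$ be a fixed point of $\mathcal C$.
- *(Action)* Observe $\omega(t)$ and choose $z(t)\in\mathcal Z(\omega(t))$ to maximize $\langle H(t),z(t)\rangle$.
- *(Queue Update)* Let $H(t+1)$ be the projection of $H(t)+\gamma(t)-z(t)$ onto the ball of radius $V$ about the origin.

By Lemma 1(a) and (c), each new candidate is more than $\eta$ away from all earlier ones. A volume comparison shows that the list never has more than $I$ entries. Note also that the list and the estimates depend only on the events, and not on the seed.

*Remark 1:* Under the local criterion, the maximization over $w$ in (2) is concave. The static solver can then be the Frank-Wolfe method, which reaches gap $\eta$ in $O(1/\eta^2)$ linear minimizations [13]. The list gains at most $1+\log_2N$ entries per slot. Thus slot $t$ requires only convex programs, and their number is polynomial in $t$, $d$ and $1/\epsilon$. Under the global criterion, both (2) and the solver involve non-convex optimization, and we make no claim of computational efficiency.

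## III. Performance Analysis

Fix a window $\{t_0,\ldots,t_0+T-1\}$ and a feasible $\pi$, and condition on the events before $t_0$. We allow some drift inside the window. Its events are independent, with distributions $\pi_t$ that satisfy

$$d_H(\Gamma_{\pi_t},\Gamma_\pi)\le\nu.\tag{4}$$

The i.i.d. case has $\nu=0$.

### A. Estimation, Selection, and Tracking

For a slot $t>t_0$ of the window, let $n(t)$ be the largest element of $\mathcal N$ not exceeding $t-t_0$. Write $r(t)=r_{n(t)}$.

*Lemma 2:* There is an event $\mathcal E_t$, determined by the $\omega$ process and of probability at least $1-1/N$, on which:

(a) Every candidate on the list at slot $t$ satisfies $|\hat S_i(t)-S(z_i,\Gamma_\pi)|\le2r(t)+\nu$.

(b) If $r(t)\le\eta$ and $\nu\le\eta$, some candidate has $\hat S_i(t)\le9\eta$.

*Proof:* Take a $1/N$-net of the unit sphere with at most $(3N)^d$ points. For a net point $\theta$ and $n\le n(t)$, the support function of $\hat\Gamma_n(t)$ at $\theta$ is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, it is within $\sqrt{2\ell/n}$ of its mean except with probability $2e^{-\ell}$.

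Let $\mathcal E_t$ be the event that this holds for all net points and all $n\in\mathcal N$ with $n\le n(t)$. Its failure probability is at most $2N(3N)^de^{-\ell}\le1/N$. The support functions are 1-Lipschitz, and the Hausdorff distance of two compact convex sets is the largest difference of their support functions on the sphere. Hence, on $\mathcal E_t$,

$$d_H(\hat\Gamma_n(t),\Gamma_\pi)\le\sqrt{2\ell/n}+2/N+\nu\le r_n+\nu\qquad(n\le n(t)).\tag{5}$$

By Lemma 1(a), each interval with $n\le n(t)$ contains a point within $\nu$ of the true score. After projection onto the interval for $n(t)$, the estimation error is therefore at most $2r(t)+\nu$. Each later projection lands between the current estimate and a point within $\nu$ of the true score, so this bound persists. This proves (a).

Under the hypotheses of (b), the distance in (5) for $n=n(t)$ is at most $2\eta$. Thus $\mathcal C(\hat\Gamma_{n(t)}(t))$ contains $\mathcal Y_\pi$, and the list has a candidate with score at most $4\eta$ on $\hat\Gamma_{n(t)}(t)$. Its true score is at most $6\eta$, and its estimate is at most $9\eta$. □

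The next bound does not depend on the length of the list.

*Lemma 3:* Let $(u_i)$ and $(v_i)$ be finite deterministic sequences of equal length, with $|u_i-v_i|\le\kappa$. The first index with $\xi_i\ge u_i$ and the first index with $\xi_i\ge v_i$ differ with probability at most $\lambda\kappa$. An index is taken to be $\infty$ if it does not exist.

*Proof:* Let $m_i=\min[u_i,v_i]$, and let $J$ be the first index with $\xi_i\ge m_i$. If $J=\infty$, both indices are $\infty$. If $J=i$, both equal $i$ unless $\xi_i<m_i+\kappa$. By independence and the memoryless property, this has conditional probability at most $1-e^{-\lambda\kappa}$, also when $m_i<0$. □

*Lemma 4:* For every fixed value of the seed,

$$\mathbb E\{\|z_{av}-\gamma_{av}\|\}\le\frac2{\epsilon T}+2\epsilon+\nu+\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\{\mathrm{dist}(\gamma(t),\Gamma_\pi)\}.$$

*Proof:* We use the drift argument of projected online gradient descent [14]. For $\|\theta\|=V$, non-expansiveness of the projection gives

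$$\|H(t+1)-\theta\|^2\le\|H(t)-\theta\|^2+2\langle H(t)-\theta,\gamma(t)-z(t)\rangle+4.$$

Sum over the window, use $\|H(t_0)-\theta\|\le2V$, and maximize over $\theta$. On every sample path,

$$VT\|\gamma_{av}-z_{av}\|\le2V^2+2T+\sum_t\langle H(t),\gamma(t)-z(t)\rangle.$$

The vectors $H(t)$ and $\gamma(t)$ are determined before $\omega(t)$ is seen. By the choice of action, the conditional expectation of the $t$th summand is

$$\langle H(t),\gamma(t)\rangle-\max_{w\in\Gamma_{\pi_t}}\langle H(t),w\rangle\le V\,\mathrm{dist}(\gamma(t),\Gamma_{\pi_t}).$$

Apply (4) and divide by $VT$. □

### B. The Performance Theorem

Define $\Lambda=d\ln(d/\epsilon)$.

*Theorem 1:* (Adaptation) There is an absolute constant $c$ such that, under either criterion, for every past and every window of independent events satisfying (4),

$$\mathbb E\{\mathrm{err}_\pi(z_{av})\}\le c\Big[\epsilon+\frac{\Lambda\nu}{\epsilon}+\frac{\Lambda^{3/2}}{\epsilon\sqrt T}\Big].\tag{6}$$

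In particular, the algorithm run with parameter $\epsilon/(2c)$ has $\epsilon$-adaptation time $O(d^3\ln^3(d/\epsilon)/\epsilon^4)$.

The algorithm is not told $t_0$, $T$ or $\nu$. The bound does not depend on the number of possible events or actions.

*Proof:* Consider the list at the end of the window. Let $z^*$ be its first candidate that satisfies

$$S(z_i,\Gamma_\pi)\le9\eta+\min[\xi_i,2\eta],\tag{7}$$

if there is one. Since $11\eta<\epsilon$, Lemma 1(b) applies to $z^*$. Call slot $t$ *good* if $z^*$ exists and $\gamma(t)=z^*$, and *bad* otherwise. We claim that, for $t>t_0$,

$$\Pr[t\text{ is bad}]\le\epsilon+1/N+\lambda(2r(t)+\nu).\tag{8}$$

If $r(t)>\eta$ or $\nu>\eta$, the right side exceeds 1. Otherwise, fix a realization of the $\omega$ process in $\mathcal E_t$. This fixes the lists and the estimates, while the $\xi_i$ remain independent exponentials.

Except with probability $Ie^{-2\eta\lambda}=\epsilon$, no $\xi_i$ with $i\le I$ exceeds $2\eta$, and the truncations in (3) and (7) have no effect. By Lemma 2(b), some candidate on the list at slot $t$ satisfies (3). By Lemmas 2(a) and 3, the untruncated versions of (3) and (7) select the same candidate from this list, except with probability $\lambda(2r(t)+\nu)$. Later additions cannot precede that candidate, so it is $z^*$. This proves (8).

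Let $q$ be the expected fraction of bad slots. Since $n(t)\ge\frac12\min[t-t_0,N]$,

$$r(t)\le3\sqrt{2\ell}\,\big[(t-t_0)^{-1/2}+N^{-1/2}\big].$$

Averaging (8), and counting slot $t_0$ as bad, gives

$$q\le\epsilon+\frac1N+\frac1T+\lambda\nu+6\lambda\sqrt{2\ell}\Big[\frac2{\sqrt T}+\frac1{\sqrt N}\Big].$$

Here $\lambda=O(\Lambda/\epsilon)$ and $\ell=O(\Lambda)$. Also $\Lambda^{3/2}\le d^{5/2}/\epsilon$, so $\lambda\sqrt{\ell/N}=O(\epsilon)$. Hence $q$ is at most a constant times the bracket in (6).

If $z^*$ exists, then $\|\gamma_{av}-z^*\|$ is at most twice the fraction of bad slots. If it does not, all slots are bad and the error is at most 2. Therefore

$$\mathbb E\{\mathrm{err}_\pi(\gamma_{av})\}\le\epsilon+6q.$$

The distance from $\gamma(t)$ to $\Gamma_\pi$ is at most $2\epsilon$ on good slots and at most 2 on bad slots. Lemma 4 now gives

$$\mathbb E\{\mathrm{err}_\pi(z_{av})\}\le\epsilon+6q+3\Big[\frac2{\epsilon T}+4\epsilon+\nu+2q\Big],$$

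which implies (6). For $\nu=0$ and $T\ge\Lambda^3/\epsilon^4$, the right side of (6) is at most $2c\epsilon$. □

### C. Queue Stability and Quasi-Convex Costs

Theorem 1 meets the constraints $\bar a_k\le\bar b_k$ only to within $O(\epsilon)$. Given some slack, the queues can be made *strongly stable*, meaning that $\limsup_{t}\frac1t\sum_{\tau<t}\mathbb E\{Q_k(\tau)\}<\infty$. We also show that the exponent 4 does not arise for the global criterion when $F$ is *quasi-convex*, that is, when its sublevel sets are convex.

*Theorem 2:*

(a) Suppose all events are i.i.d. with distribution $\pi$, arrivals and service are non-negative and bounded, and the queues start empty. Suppose some $w_0\in\mathcal Y_\pi$ has all coordinates $a_k-b_k$ at most $-\zeta$, where $\zeta\ge6\epsilon$. Run the algorithm with the constraints $a_k-b_k\le-6\epsilon$ added to $\mathcal C$. Then all queues are strongly stable, and (6) holds for the original problem with the extra term $12\epsilon/\zeta$.

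(b) If $F$ is quasi-convex, an $\epsilon$-adaptation time of $O(\Lambda/\epsilon^3)$ is achievable for the global criterion.

*Proof:* Here $\nu=0$. Since $\ell\le21d^2/\eta$, we have $r_N^2\le189\eta^5\le\eta^2$. Hence $r(t)\le\eta$ whenever $t-t_0\ge n_0$, where $n_0=\lceil18\ell/\eta^2\rceil$.

For such $t$, on $\mathcal E_t$, Lemma 2 and (3) give $S(\gamma(t),\Gamma_\pi)\le13\eta<\epsilon$, whatever the seed. So, for every seed and past, the expected fraction of slots with $S(\gamma(t),\Gamma_\pi)\ge\epsilon$ is at most $q'=n_0/T+1/N$. Lemma 4 yields

$$\mathbb E\{\|z_{av}-\gamma_{av}\|\}\le\frac{2}{\epsilon T}+4\epsilon+2q'.\tag{9}$$

(a) Fix $T$ so large that (9) is at most $5\epsilon$. Given the seed and the past, the sum of $a_k-b_k$ over the next $T$ slots then has expectation at most $-\epsilon T$. Square the inequality $Q_k(t+T)\le\max[Q_k(t)-\sum b_k,0]+\sum a_k$ to obtain, for a finite constant $B$,

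$$\mathbb E\{Q_k(t+T)^2\}-\mathbb E\{Q_k(t)^2\}\le B-2\epsilon T\,\mathbb E\{Q_k(t)\}.$$

Summing over $t$ proves strong stability.

For any $w\in\mathcal Y_\pi$, the point $w+(6\epsilon/\zeta)(w_0-w)$ is feasible for the tightened problem and is within $12\epsilon/\zeta$ of $w$. This gives the error bound.

(b) All targets with score below $\epsilon$ lie in the convex set $\{z\in\mathcal C:F(z)\le\min_{\mathcal Y_\pi}F+\epsilon\}$. Hence $\mathbb E\{\mathrm{err}_\pi(\gamma_{av})\}\le\epsilon+6q'$. Together with (9), this gives error $O(\epsilon)$ for $T\ge\Lambda/\epsilon^3$. □

## IV. Converse Bounds

The results of this section apply to all algorithms, with no limit on memory or computation. The networks have no queues or constraints, and their events take values in $\{0,1\}$. We write $p=\Pr[\omega(t)=1]$ in place of $\pi$. Constants may depend on the network and the cost, and $\epsilon$ is assumed small enough.

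### A. A Slowly Changing Environment

Let $T$ be an $\epsilon$-adaptation time of some algorithm. Any larger integer is also one, and the bounds to be proved are much larger than $1/\epsilon^2$. We may therefore assume $T\ge1/\epsilon^2$.

Fix $p_0\in(0,1)$ and a large constant $R$. Define

$$\mu=\tfrac12\min[p_0,1-p_0],\quad\delta=R\epsilon,\quad\nu_0=\frac{\mu}{2\sqrt{T\ln(1/\epsilon)}},\quad n=\lceil2\delta/\nu_0\rceil.$$

Divide time into blocks $k=0,\ldots,n$ of $T$ slots each. In the *staircase environment*, events are independent and have parameter $p^{(k)}=p_0-\delta+2\delta k/n$ in block $k$. All these parameters lie in $[\mu,1-\mu]$, and

$$n\le1+(4R/\mu)\,\epsilon\sqrt{T\ln(1/\epsilon)}.\tag{10}$$

Definition 1 says nothing directly about windows that straddle two blocks, but it controls them indirectly.

*Lemma 5:* In the staircase environment, every window of at least $T$ slots contained in blocks $k$ and $k+1$ satisfies $\mathbb E\{\mathrm{err}_{p^{(k)}}(z_{av})\}=O(\epsilon)$.

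*Proof:* Compare with the environment that has the same past but parameter $p^{(k)}$ throughout the window. There the expected error is at most $\epsilon$.

Under the staircase, the log-likelihood ratio of the two environments is a sum of at most $2T$ independent terms. Each term has mean at most $2\nu_0^2/\mu$, and ranges over an interval of length at most $2\nu_0/\mu$. The total mean is thus at most 1, and the squared lengths sum to at most $2/\ln(1/\epsilon)$.

By Hoeffding's inequality, the likelihood ratio exceeds $e^2$ with probability at most $\epsilon$. The expected error under the staircase is therefore at most $e^2\epsilon+\epsilon\sup\mathrm{err}$. □

### B. Global Optimality

*Theorem 3:* Let $F$ be continuously differentiable and not quasi-convex on a convex domain. There is a network with two event values and at most two actions on which every $\epsilon$-adaptation time for the global criterion is $\Omega(\epsilon^{-4}/\ln(1/\epsilon))$.

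*Proof:* There is a segment on which $F$ is larger at some interior point than at both ends. By Sard's theorem in one dimension, the restriction of $F$ has a regular value that is below this interior value and above both end values.

Let $z_A$ and $z_B$ be the points nearest to the interior point, one on each side, at which $F$ takes the regular value. Let $z_E$ be the end of the segment beyond $z_B$. Write $z_B=z_A+p_0(z_E-z_A)$, so that $0<p_0<1$, and define

$$\varphi(s)=F(z_A+s(z_E-z_A))-F(z_A).$$

Then $\varphi(0)=\varphi(p_0)=0$, $\varphi>0$ on $(0,p_0)$, and $\varphi'(p_0)<0$. Hence there is $c_0>0$ such that

$$\varphi(s)\ge c_0(p_0-s)\ \text{ on }[p_0/3,p_0],\qquad\varphi(p_0+\delta)\le-c_0\delta\ \text{ for small }\delta>0.$$

Let $\mathcal Z(0)=\{z_A\}$ and $\mathcal Z(1)=\{z_A,z_E\}$. Then $\mathcal Y_p$ corresponds to $0\le s\le p$. A window that uses $z_E$ on a fraction $s$ of its slots has error at least $\varphi(s)-\min[0,\varphi(p)]$.

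Run the staircase, and let $s_t$ be this fraction for the $T$-slot window starting at slot $t$.

In block 0, the error is at least $c_0\delta/2$ if $p_0/3<s_0\le p_0-\delta/2$. This has probability at most $2/(c_0R)$. Also, $s_0$ cannot exceed the fraction of slots with $\omega=1$. Chebyshev's inequality thus gives $\Pr[s_0>p_0-\delta/2]\le1/(T\delta^2)\le1/R^2$.

In block $n$, the error is at least $c_0\delta$ if $s_{nT}<2p_0/3$. This has probability at most $1/(c_0R)$.

For large $R$, it follows that $s_0\le p_0/3$ and $s_{nT}\ge2p_0/3$ with probability at least $1/2$. Since $|s_{t+1}-s_t|\le1/T$, at least $p_0T/6$ of the values $s_0,\ldots,s_{nT}$ then lie in $[p_0/3,2p_0/3]$. Each such window has error at least $c_0p_0/3$ for every $p$. Summing Lemma 5 over the windows gives

$$(nT+1)\,O(\epsilon)\ge c_0p_0^2T/36.$$

Thus $n=\Omega(1/\epsilon)$, and (10) completes the proof. □

A concrete instance is a downlink that serves one of two users per slot at unit rate. User 1 is connected with probability $p$, and user 2 is always connected. The utility is $3x_1^2+x_2^2$, as on the convex part of two sigmoids. Here $\varphi(s)=2s(1-2s)$ and $p_0=1/2$.

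### C. Local Optimality

The preceding argument does not cover the local criterion, because an algorithm can remain at an inferior local optimum. We need a cost for which staying still fails even the local test. We build a valley whose tilt reverses at $p=1/2$. Its floor bends at every scale, so the average of two distinct floor points is off the floor.

*Theorem 4:* There is a network with $d=18$, two event values, and finitely many actions, and a cost with a Lipschitz gradient, on which every $\epsilon$-adaptation time for the local criterion is $\Omega(\epsilon^{-4}/\ln^5(1/\epsilon))$.

Identify $\mathbb R^{16}$ with $\mathbb C^8$, with basis $e_0,\ldots,e_7$. Let $\kappa_j=(j+2)^{-2}$ and $\rho_j=4\cdot2^{-j}$. The floor is the graph of

$$\chi(s)=\sum_{j\ge0}\kappa_j2^{-j}\exp(\mathrm i\,2^js)\,e_{j\bmod8}.$$

Assigning scales cyclically to coordinates is a device from Assouad's embedding theorem [15]. Let $\chi_j$ be the partial sum through index $j$. Since $\sum_j\kappa_j<1$ and $\kappa_j\le1/9$ for $j\ge1$,

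$$\|\chi\|\le1,\qquad\|\chi_j'\|\le1,\qquad\|\chi_j''\|\le2^j,\qquad\|\chi-\chi_j\|\le\rho_j/36.\tag{11}$$

*Lemma 6:* For all $s$ and all $a\in(0,1]$,

$$\Big\|\frac{\chi(s+a)+\chi(s-a)}2-\chi(s)\Big\|\ge\frac{a}{3(\log_2(1/a)+3)^2}.$$

*Proof:* The term of index $j$ inside the norm has modulus $a\kappa_jg(2^ja)$, where $g(y)=(1-\cos y)/y$. We have $g(y)\le\min[y/2,2/y]$, and $g\ge0.45$ on $[1,2]$.

Choose $j\ge0$ with $2^ja\in[1,2)$. The other terms in the same coordinate have indices $j\pm8m$ with $m\ge1$. Their moduli are at most $2\cdot256^{-m}a\kappa_j$ for the plus sign, and $(1+4m)^2\,256^{-m}a\kappa_j$ for the minus sign. These sum to less than $0.11\,a\kappa_j$.

The norm is therefore at least $a\kappa_j/3$, and $j+2\le\log_2(1/a)+3$. □

Fix a smooth function $\psi$ with $0\le\psi'\le1$, such that $\psi=0$ on $[0,1]$, $\psi'=1$ on $[3/2,5]$, and $\psi'=0$ on $[6,\infty)$. On the box $\mathcal P=[-1,1]\times[-2,2]^{16}$, define

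$$h(s,v)=\sum_{j\ge0}\rho_j^2\,\psi\Big(\frac{\|v-\chi_j(s)\|}{\rho_j}\Big),\qquad\Delta(s,v)=\|v-\chi(s)\|.$$

*Lemma 7:* The function $h$ has a Lipschitz gradient, and $|\partial_sh|\le3\Delta$. If $\Delta>0$ and $\theta=(v-\chi(s))/\Delta$, then $\langle\nabla_vh,\theta\rangle\ge\Delta/8$.

*Proof:* By (11), the $j$th term is smooth, its gradient is $O(\rho_j)$, and its Hessian is $O(1+2^j\rho_j)=O(1)$. Its derivatives vanish unless $\Delta/\rho_j\in[35/36,7]$, which holds for at most three indices at any point. The partial sums thus converge in $C^1$ and have uniformly bounded Hessians. Hence $\nabla h$ is Lipschitz.

The quantity $|\partial_sh|$ is at most the sum of those $\rho_j$ that do not exceed $36\Delta/35$. This sum is at most $3\Delta$.

The $v$-gradient of the $j$th term is $\rho_j\psi'$ times the unit vector along $v-\chi_j(s)$. When it is non-zero, $\|v-\chi_j(s)\|\ge\rho_j$. By (11), that unit vector then has inner product at least $1/2$ with $\theta$. So every term contributes non-negatively to $\langle\nabla_vh,\theta\rangle$.

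Since $\Delta\le9$, some $j\ge0$ has $\Delta/\rho_j\in(2,4]$. For this index $\psi'=1$, and its contribution is at least $\rho_j/2\ge\Delta/8$. □

*Proof:* (Theorem 4) Let $z=(s,v,u)$. The controller chooses $(s(t),v(t))$ as any vertex of $\mathcal P$, and $u(t)=\omega(t)$. Thus $\mathcal Y_p=\mathcal P\times\{p\}$. The cost is

$$F(s,v,u)=h(s,v)-(u-\tfrac12)s.$$

Define

$$G(z)=\max_{(s',v')\in\mathcal P}\big[\partial_sF(z)\,(s-s')+\langle\nabla_vF(z),v-v'\rangle\big]\ge0.$$

Since $|\partial_uF|\le1$, we have $G(z)\le\mathrm{err}_p(z)+|u-p|$.

If $\Delta>0$, take $s'=s$ and $v'=\chi(s)-\theta$. This point is in $\mathcal P$, and $v-v'=(1+\Delta)\theta$. Lemma 7 gives $\Delta\le8G$, which is also true when $\Delta=0$.

Run the staircase with $p_0=1/2$. Consider the average over block $k$, or over blocks $k$ and $k+1$ together. It satisfies $\mathbb E\{|u-p^{(k)}|\}\le1/(2\sqrt T)+\nu_0\le\epsilon$. By Lemma 5, each such average has

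$$\mathbb E\{G\}=O(\epsilon),\qquad\mathbb E\{\Delta\}=O(\epsilon),\tag{12}$$

with constants independent of $R$. Let $(s_k,v_k,u_k)$ be the average over block $k$.

We first show that the block averages must cross the valley. If $s\le1/2$, the comparison point $(s',v')=(1,v)$ gives $2G\ge u-\frac12-3\Delta$. For $p=\frac12+\delta$, this implies

$$\delta\le26G+|u-p|.$$

By (12) and Markov's inequality, $\Pr[s_n\le1/2]\le1/4$ when $R$ is large. The comparison point $(-1,v)$ likewise gives $\Pr[s_0\ge-1/2]\le1/4$. Hence

$$\sum_{k=0}^{n-1}\mathbb E\{|s_{k+1}-s_k|\}\ge\mathbb E\{|s_n-s_0|\}\ge1/2.\tag{13}$$

We next show that each step is short. The average over blocks $k$ and $k+1$ is the midpoint of the two block averages. Let $\Delta_k$, $\Delta_{k+1}$ and $\Delta_k'$ be the values of $\Delta$ at the two block averages and at their midpoint. By the triangle inequality,

$$\Big\|\frac{\chi(s_k)+\chi(s_{k+1})}2-\chi\Big(\frac{s_k+s_{k+1}}2\Big)\Big\|\le\frac{\Delta_k+\Delta_{k+1}}2+\Delta_k'.$$

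Let $a=|s_{k+1}-s_k|/2$. Applying Lemma 6 when $a>\epsilon$, we get in all cases

$$a\le\epsilon+3(\log_2(1/\epsilon)+3)^2(\Delta_k+\Delta_{k+1}+\Delta_k').$$

By (12), each term of the sum in (13) is $O(\epsilon\ln^2(1/\epsilon))$. Therefore $n=\Omega(\epsilon^{-1}/\ln^2(1/\epsilon))$, and (10) gives the result. □

## V. Algorithms That Forget

The usual ways to make an algorithm adaptive are to discount old data or to restart periodically. Our algorithm instead keeps its seed and its list forever. This section shows that some lasting memory is necessary.

Let $\omega(t)\in\{0,1\}$ be i.i.d. with parameter $p\in[1/8,7/8]$. Let $z(t)=(s(t),u(t))$, where $s(t)\in\{0,1\}$ is chosen freely and $u(t)=\omega(t)$. There are no constraints, and

$$F(s,u)=s(1-s)+(4u-2)s.$$

We use the local criterion, and $z_{av}$ is the average over the first $T$ slots.

Suppose the algorithm receives fresh independent coin flips on each slot. Call it *forgetful* if for every $\kappa>0$ there is an $m$ with the following property. For each $t\ge m$, some binary function of the events and coin flips of slots $t-m,\ldots,t$ agrees with $s(t)$ with probability at least $1-\kappa$, under every $p\in[1/8,7/8]$. Sliding window algorithms and periodically restarted algorithms are forgetful.

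*Theorem 5:* In this example:

(a) For every algorithm and every $T$, some $p$ has $\mathrm{err}_p(\mathbb E\{z_{av}\})\ge1/8$.

(b) Every forgetful algorithm has $\liminf_{T\to\infty}\sup_p\mathbb E\{\mathrm{err}_p(z_{av})\}\ge1/8$.

(c) The gradient algorithm of [1], with its running average replaced by an exponential average of any weight $\beta\in(0,1)$, is forgetful. Here the auxiliary variables are removed as in [1, Remark 2], and ties are broken toward $s=0$.

*Proof:* (a) The error at $(s,p)$ is $\max[ys,-y(1-s)]$, where $y=4p-1-2s$. The function $M(p)=\mathbb E\{s_{av}\}$ is a polynomial in $p$.

Suppose the error at $(M(p),p)$ is always below $1/8$. Since $y\le-1/2$ at $p=1/8$ and $y\ge1/2$ at $p=7/8$, we get $M(1/8)>3/4$ and $M(7/8)<1/4$. So there are $p_1<p_2$ with $M(p_1)=3/4$ and $M(p_2)=1/4$.

If $p_1\le1/2$, then $y\le-1/2$ at $p_1$, and the error there is at least $1/8$. Otherwise $p_2>1/2$, so $y>1/2$ at $p_2$, and the error there exceeds $1/8$. Both cases are contradictions.

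(b) Approximating functions more than $m$ slots apart are independent. Hence

$$\mathbb E\{|s_{av}-M(p)|\}\le2\kappa+2m/T+\sqrt{(2m+1)/T}.$$

Since $\kappa$ is arbitrary, $\mathbb E\{\|z_{av}-\mathbb E\{z_{av}\}\|\}\to0$ uniformly in $p$. The error is Lipschitz uniformly in $p$, so (b) follows from (a).

(c) We use the splitting argument of Dubins and Freedman [16]. Let $Y(t)\in[-3,3]$ be the value of $\partial_sF$ at the exponential average. The algorithm chooses $s(t)=1$ exactly when $Y(t)<0$, so

$$Y(t+1)=(1-\beta)Y(t)+\beta\big(4\omega(t)-1-2\cdot1\{Y(t)<0\}\big).$$

This update is non-decreasing in $Y(t)$. Choose $k$ with $4(1-\beta)^k<1$. From any starting value, $k$ consecutive ones make $Y$ positive, and $k$ consecutive zeros make it negative.

Given the events of slots $t-jk,\ldots,t-1$, let $\mathcal I_j$ be the set of values of $Y(t-jk)$ that would lead to $s(t)=1$. By monotonicity, $\mathcal I_j$ is an initial segment of $[-3,3]$. It therefore contains all negative values or no positive value.

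In the first case, a preceding block of $k$ zeros makes $\mathcal I_{j+1}=[-3,3]$. In the second case, a preceding block of $k$ ones makes $\mathcal I_{j+1}$ empty. The required block has probability at least $8^{-k}$, independently of later events, and these two outcomes persist as $j$ grows. So the last $jk$ events determine $s(t)$, except with probability at most $(1-8^{-k})^j$. □

## VI. Conclusions

With bounded attributes and a Lipschitz cost, non-convex stochastic network optimization can be made robust to unannounced changes, without any convergence assumption. The worst-case adaptation time is $1/\epsilon^4$ up to logarithmic factors, compared with $O(1/\epsilon^2)$ for convex costs. Over costs with Lipschitz gradients, asking only for a local optimum simplifies the computation but does not improve the exponent. Discounting the past is not sufficient, since the controller must make the same choice among comparable operating points over long periods.

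The exact logarithmic factors and the best dependence on $d$ remain open. So does the question of whether local adaptation is faster for smoother costs, because the cost in Theorem 4 is only shown to have a Lipschitz gradient.
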